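\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\en}{\epsilon_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
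\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\fqilog}{\textup{FQI-\textsc{log}}}
\newcommand{\brm}{\textup{BRM-\textsc{sign}}}

\title{Testing the Residual Shortens the Horizon\\ in Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch reinforcement learning (RL) with a Bellman complete class of
value functions. Let $H$ be the effective horizon, $C$ the concentrability
coefficient, $N$ the log-size of the class, $n$ the sample size and
$\bar v^\star$ the optimal cost. \citet{ayoub24} proved the small-cost bound
$H^2\sqrt{\bar v^\star CN/n}+H^4CN/n$. Under their assumptions, we give an
algorithm that achieves $H\sqrt{\bar v^\star CN/n}+H^2CN/n$ together with a
\emph{variance-dependent} bound, without modelling variances, return
distributions or transitions. When the data come from the occupancy measure of
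an unknown policy, its error is $O(C\sqrt{HN/n})$. This has the horizon
dependence of tabular RL. We also prove lower bounds, for complete classes of
given metric entropy, that match these rates up to logarithmic factors. They
show that for general data Bellman completeness is harder than tabular RL by a
factor $H$ in sample size, and that it does not permit bounds in terms of the
variance of the optimal return.
\end{abstract}

\section{Introduction}

A batch RL method must turn a fixed set of transitions into a good policy.
In large problems this is usually done by fitting value functions from a
restricted class, as in fitted Q-iteration (FQI) \citep{ernst05}.
\citet{ayoub24} showed that FQI with log-loss, called \fqilog{}, has a
\emph{small-cost} guarantee. With total costs scaled to $[0,1]$ and
$H=1/(1-\gamma)$, its suboptimality after enough iterations is
\begin{equation}\label{eq:old}
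 \tilde O\Big(H^2\sqrt{\bar v^\star CN/n}+H^4CN/n\Big).
\end{equation}

Stronger guarantees are known under stronger models. In tabular problems the
law of total variance brings the horizon factor down to $\sqrt H$
\citep{azar13,li24}. With a complete class of return \emph{distributions},
$\bar v^\star$ can be replaced by a variance \citep{wang24more}. For a general
class of value functions that is only Bellman complete, the best horizon
factor we know of is $H$ \citep{xie20,wang24central}. We know of no
variance-dependent improvement of \eqref{eq:old} in that setting, and of no
lower bound beyond the tabular one.

Whether low variance can be exploited turns out to depend on where the data
come from. Along any trajectory, the one-step variance of the optimal value is
$O(1/H)$ on average. However, a complete class need not distinguish the quiet
states that a policy visits from noisy states that occur only in the data, and
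the learner may then have to pay for the noise of both. If the data were
themselves produced by a policy, they are also quiet on average, and a loss
that adapts to the average noise can take advantage of this.

Our contributions are as follows. \emph{(i)} We introduce \brm{}, which
returns a stationary policy, improves the two terms of \eqref{eq:old} by factors
$H$ and $H^2$, and also satisfies a variance-dependent bound. On data logged by
a policy its horizon factor is $\sqrt H$. \emph{(ii)} We show that the
iterates of \fqilog{}, executed in reverse order, attain the same small-cost
bound, so this part of the improvement needs no additional computation.
\emph{(iii)} We prove lower bounds that match both terms of the small-cost
bound, and the rate for logged data. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Suboptimality & Data\\
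\midrule
\citet{chen19} & $H^2\sqrt{CN/n}$ & general\\
\citet{xie20} & $H\sqrt{CN/n}$ & general\\
\citet{ayoub24} & $H^2\sqrt{\bar v^\star CN/n}+H^4CN/n$ & general\\
\midrule
Theorems~\ref{thm:main}, \ref{thm:fqi} (matched by Theorem~\ref{thm:lower})
 & $H\sqrt{\bar v^\star CN/n}+H^2CN/n$ & general\\
Theorem~\ref{thm:main} with $\kappa=C$ & $H\sqrt{\sigma_C^2CN/n}+HCN/n$ & general\\
Corollary~\ref{cor:logged} (matched by Theorem~\ref{thm:lower})
 & $\sqrt{HC\min\{H,C\}N/n}$ & logged\\
\bottomrule
\end{tabular}
\caption{Bounds for discounted batch RL under concentrability and Bellman
completeness, up to constants and logarithms. The variance $\sigma_C^2$ is
defined in \eqref{eq:cvar}. Section~\ref{sec:related} discusses results under
other assumptions.}
\label{tab}
\end{table}

\section{Preliminaries}

We use the setting of \citet{ayoub24}. A Markov decision process (MDP) has
finite state and action sets $\cS,\cA$, a transition kernel $P$, a cost
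function $c\ge0$ and a discount factor $\gamma\in[0,1)$. Costs are normalized
so that every trajectory, from every state, satisfies
\begin{equation}\label{eq:norm}
 \sum_{h\ge1}\gamma^{h-1}c(S_h,A_h)\le1 .
\end{equation}
Policies may be randomized and history dependent. We write $v^\pi$ for the
expected discounted cost of $\pi$, $\pi^\star$ for an optimal policy, and
$v^\star,q^\star$ for the optimal value functions, which lie in $[0,1]$. For
$f:\cS\times\cA\to\mathbb R$ let $f^\wedge(s)=\min_af(s,a)$, and let $\pi_f$
be a greedy policy, that is, one choosing a minimizing action. The Bellman
optimality operator is $\cT f=c+\gamma Pf^\wedge$. It is a $\gamma$-contraction
in the maximum norm with fixed point $q^\star$. The one-step variance of the
optimal value is
\begin{equation}\label{eq:sigma}
 \sigma^2(s,a)=\Var_{S'\sim P(s,a)}\big(\gamma v^\star(S')\big)
 \le\gamma(Pv^\star)(s,a)\le q^\star(s,a).
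\end{equation}

\section{Problem Definition: Batch RL}

Fix an initial distribution $\eta_1$, unknown to the learner. Put
$\bar v^\pi=\ip{\eta_1}{v^\pi}$, $\bar v^\star=\ip{\eta_1}{v^\star}$ and
$\gap(\pi)=\bar v^\pi-\bar v^\star$. The learner receives a dataset $D_n$ and a
finite class $\cF\subseteq[0,1]^{\cS\times\cA}$, and seeks a policy with a small
gap. A distribution $\nu$ is \emph{admissible} if it is the law of $(S_h,A_h)$
for some $h\ge1$ and some policy started from $\eta_1$.

\begin{assumption}[Data]\label{a:data}
The tuples in $D_n=\{(S_i,A_i,C_i,S_i')\}_{i=1}^n$ are i.i.d., with
$(S_i,A_i)\sim\mu$, $C_i=c(S_i,A_i)$ and $S_i'\sim P(S_i,A_i)$.
\end{assumption}

\begin{assumption}[Concentrability]\label{a:conc}
Every admissible $\nu$ satisfies $\nu\le C\mu$.
\end{assumption}

\begin{assumption}[Realizability and completeness]\label{a:comp}
Each function in $\{q^\star\}\cup\cT\cF$ is within $1/n$ of a member of $\cF$
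in the maximum norm.
\end{assumption}

\citet{ayoub24} make these assumptions with $0$ in place of $1/n$, so our upper
bounds cover their setting. The tolerance also admits finite covers of
infinite complete classes (Lemma~\ref{lem:cover}), for which $\log|\cF|$ is a
metric entropy. We single out one kind of data distribution.

\begin{definition}[Logged data]
We call $\mu$ \emph{logged} if
$\mu=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\PP((S_h,A_h)\in\cdot)$ for some policy
and some initial distribution. Neither needs to be known.
\end{definition}

Let $\mu_\cS$ be the state marginal of $\mu$ and $\mu P$ the law of $S_1'$. Then
\begin{equation}\label{eq:flow}
 \mu\text{ is logged}\quad\Longleftrightarrow\quad\gamma\,\mu P\le\mu_\cS .
\end{equation}
Indeed, an occupancy measure started from $\eta$ satisfies
$\mu_\cS=(1-\gamma)\eta+\gamma\mu P$. Conversely, if the inequality holds, this
equation defines a distribution $\eta$, and iterating it shows that $\mu$ is the
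occupancy measure of the stationary policy $\mu(a\mid s)$ started from $\eta$.
In particular, the stationary distribution of any stationary policy is logged.

\paragraph{Research question}
What is the best possible dependence on $H$ in \eqref{eq:old}? Can a learner
benefit from small variance, as well as from small cost, when it is only given
a class of value functions?

\paragraph{Additional notation}
We write $\norm{g}_{1,\nu}=\ip{\nu}{|g|}$, $x_+=\max\{x,0\}$ and
$[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides absolute constants only. For a
confidence level $\delta\in(0,1)$, let
\[
 \Lambda=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\},\qquad
 N=\log\frac{4|\cF|^2|\Lambda|^2}{\delta},\qquad \en=\frac Nn .
\]
Thus $N$ is of order $\log(|\cF|/\delta)+\log\log n$. For $\kappa\ge1$, define
\begin{equation}\label{eq:cvar}
 \sigma_\kappa^2=\min_{b\ge0}\big\{b+\kappa\norm{(\sigma^2-b)_+}_{1,\mu}\big\}
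 \le\min\big\{\kappa\norm{\sigma^2}_{1,\mu},\ \norm{\sigma^2}_\infty\big\}.
\end{equation}
This is the average of $\sigma^2$ over the noisiest $1/\kappa$ fraction of the
data \citep{rockafellar00}.

\section{\brm{}: Bellman Residual Minimization with Sign Tests}

Write $X_i=(S_i,A_i)$ and $\xi_i(f)=C_i+\gamma f^\wedge(S_i')-f(X_i)$. For
$f,g\in\cF$, $t\in\Lambda$ and $V:\cS\times\cA\to[0,1]$, set
\begin{equation}\label{eq:W}
 W_i=\I\big\{|g-f|(X_i)>tV(X_i)\big\}\,
 \Big(\sgn\big((g-f)(X_i)\big)\,\xi_i(f)-tV(X_i)\Big),
\end{equation}
and define the loss
\[
 L_{t,V}(f)=\max_{g\in\cF}\ \frac1n\sum_{i=1}^n\Big(W_i+\frac t8W_i^2\Big)
 +\frac{8\en}{t}.
\]
When $g=\cT f$, the mean of $W_i$ is the average amount by which $|\cT f-f|$
exceeds the tolerance $tV$. The other two terms turn the sample mean into an
upper confidence bound. The function $V$ is a guess at the variance. A bad
guess makes the bound loose, but it remains valid.

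Algorithm~\ref{alg} uses two kinds of guess. The choice $V=f$, suggested by
\eqref{eq:sigma}, yields the small-cost bound. Constant guesses yield the
variance bound. The default $\kappa=1$ requires no knowledge of $C$, $\eta_1$,
$\bar v^\star$ or $\sigma^2$.

\begin{algorithm}[h]
\caption{\brm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $D_n$, $\cF$, $\delta\in(0,1)$ and $\kappa\ge1$.
\STATE $\widehat\cF\leftarrow\{f\in\cF:\ L_{t,f}(f)\le25\en/t\text{ for all }t\in\Lambda\}$
\STATE $B(f)\leftarrow\min_{t,b\in\Lambda}\{tb+\kappa L_{t,b}(f)\}$, where $b$ is read as a constant function
\STATE $\hat f\leftarrow\argmin_{f\in\widehat\cF}B(f)$ \quad(any $f\in\cF$ if $\widehat\cF$ is empty)
\STATE \textbf{Return:} $\pi_{\hat f}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Replaying \fqilog{}}
\brm{} searches over pairs of functions, and we do not claim that it reduces to
a regression oracle. We therefore also revisit \fqilog{}, which starts from any
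$f_0\in\cF$ and computes
\[
 f_j\in\argmin_{f\in\cF}\sum_{i=1}^n
 \ell\big(f(X_i),\,C_i+\gamma f_{j-1}^\wedge(S_i')\big),\qquad
 \ell(x,y)=-y\log x-(1-y)\log(1-x).
\]
Following \citet{scherrer12}, we change only its output. The \emph{replay
policy} $\tilde\pi_k$ is greedy for $f_k$ at the first step, for $f_{k-1}$ at
the second, and so on, and it stays greedy for $f_0$ once $f_0$ is reached.

\section{Theoretical Results}

Our main result gives two guarantees for the same policy.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:data}--\ref{a:comp}, for any $\kappa\ge1$, with
probability at least $1-\delta$ the output of \brm{} satisfies both
\begin{align}
 \gap(\pi_{\hat f})&\lesssim H\sqrt{\frac{\bar v^\star CN}{n}}+\frac{H^2CN}{n},
 \label{eq:first}\\
 \gap(\pi_{\hat f})&\lesssim\max\Big\{1,\frac C\kappa\Big\}\,
 H\Big(\sqrt{\frac{\sigma_\kappa^2\,\kappa N}{n}}+\frac{\kappa N}{n}\Big).
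 \label{eq:second}
\end{align}
\end{theorem}

Compared with \eqref{eq:old}, the bound \eqref{eq:first} divides the sample
complexity by $H^2$ at every accuracy. The bound \eqref{eq:second} can be much
smaller. For example, in a deterministic MDP it gives $HCN/n$ with $\kappa=1$,
however large $\bar v^\star$ is. Its main consequence holds for arbitrary
dynamics.

\begin{corollary}\label{cor:logged}
If in addition $\mu$ is logged and $\kappa=1$, then with probability at least
$1-\delta$,
\[
 \gap(\pi_{\hat f})\lesssim\sqrt{\frac{HC\min\{H,C\}N}{n}}\le C\sqrt{\frac{HN}{n}} .
\]
\end{corollary}

For fixed $C$ and $N$, the sample complexity is thus linear in $H$. It is of
order $H^4$ in \eqref{eq:old} and of order $H^2$ in \citet{xie20}.

The small-cost bound is also available with the regression oracle used by
\citet{ayoub24}. The log-loss needs a range condition, which their analysis
uses as well.

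\begin{assumption}[Range, for \fqilog{} only]\label{a:range}
For every $f\in\cF$, $C_1+\gamma f^\wedge(S_1')\le1$ almost surely. Moreover,
either $\cT\cF\subseteq\cF$, or all members of $\cF$ take values in
$[\frac1{3n},1-\frac1{3n}]$.
\end{assumption}

\begin{theorem}\label{thm:fqi}
Under Assumptions~\ref{a:data}--\ref{a:comp} and~\ref{a:range}, with
probability at least $1-\delta$, for all $k\ge1$,
\[
 \gap(\tilde\pi_k)\lesssim H\sqrt{\frac{\bar v^\star CN}{n}}+\frac{H^2CN}{n}+\gamma^k .
\]
\end{theorem}

Our last result shows that both powers of $H$ are necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$\gamma\in[\frac12,1)$, $C\ge70$, $d,n\in\mathbb N$ and $Cd/n\le v\le\frac12$.
For each of \textup{(a)} and \textup{(b)} there is a finite family of two-action
problems that differ only in $P$. Each problem satisfies
Assumptions~\ref{a:data}--\ref{a:comp} and~\ref{a:range}, and has an optimal
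policy whose total cost from $\eta_1$ is almost surely a constant not
exceeding $v$. For every learner that knows the family and returns a policy
$\hat\pi$, some problem in it has
\begin{align*}
 \textup{(a)}\quad&\E\gap(\hat\pi)\ge c_0\min\Big\{1,\,H\sqrt{\frac{vCd}{n}}\Big\},
 &&\text{where }\log|\cF|\le6d\log(3n);\\
 \textup{(b)}\quad&\E\gap(\hat\pi)\ge c_0\min\Big\{1,\,\frac{H^2Cd}{n\log_2H}\Big\},
 &&\text{where }\log|\cF|\le9d\log_2(H)\log(3n).
\end{align*}
In \textup{(a)}, $\mu$ is logged in every problem if $v\le C/(32H)$. Both bounds
also hold when $\cF$ is replaced by an exactly realizable and exactly complete
convex class of dimension at most $6d$ and $9d\log_2H$, respectively.
\end{theorem}

Taking $\delta=1/n$ in the upper bounds, we obtain three conclusions. The first
two hold up to logarithmic factors and truncation at one.
\begin{enumerate}
\item In the stated range, the minimax gap over problems with
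$\bar v^\star\le v$ is $H\sqrt{vCN/n}+H^2CN/n$. The tabular rate in this
normalization is $\sqrt{HC|\cS|/n}$ \citep{li24}, so Bellman completeness costs
an extra factor $H$ in samples.
\item For logged data and $n\ge32d\max\{H,C\}$, the minimax gap is
$\sqrt{HC\min\{H,C\}N/n}$. To see this, use (a) with
$v=\min\{\frac12,\frac C{32H}\}$. Hence the factor $C$ that accompanies
$\sqrt H$ in Corollary~\ref{cor:logged} cannot be reduced to $\sqrt C$.
\item Let $Z^\star$ be the total cost of an optimal policy. No learner achieves
$\mathrm{poly}(H,C,N)\,(\sqrt{\Var(Z^\star)/n}+1/n)$ under our assumptions,
because $\Var(Z^\star)=0$ in (a). Such a bound does hold under distributional
completeness \citep{wang24more}.
\end{enumerate}

\subsection{Proof Sketch}

The full proofs are in the appendices. Theorem~\ref{thm:main} takes three steps.

\paragraph{Step 1: Certifying the residual}
With high probability, $L_{t,V}(f)$ bounds $\norm{(|\cT f-f|-tV)_+}_{1,\mu}$ for
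every $f$, while at $q^\star$ it is of order
$t\norm{(\sigma^2-V)_+}_{1,\mu}+\en/t$. Because the algorithm minimizes such a
certificate, only the variance of $v^\star$ enters the result. This matters,
since the data may lead to uncovered states where $\hat f$ is far from
$q^\star$.

\paragraph{Step 2: Change of measure}
We pay the factor $C$ only on the part of the residual above the tolerance.
Tuning $t$ then moves $C$ inside the square root.

\paragraph{Step 3: Error propagation}
We telescope the residual along the learned and the optimal policy. The
discounted value predicted at any step is at most the policy's total cost plus
its total residual. This gives a self-bounding inequality, and avoids the extra
factor $H$ incurred by first estimating the distance to $q^\star$.

\paragraph{The lower bound}
We hide the reachable states in a large set of unreachable decoys. A decoy has
the same Bellman backup as the state it imitates, for every function in the
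class, but its transitions are much noisier. The noise conceals a small drift,
which accumulates over $H$ steps. In (b) the drift grows with the value it has
already produced, and this yields the factor $H^2$.

\section{Related Works}\label{sec:related}

\paragraph{First-order bounds}
The log-loss analysis behind Theorem~\ref{thm:fqi} is due to \citet{foster21},
and \citet{ayoub24} brought it to FQI. Bounds with the shape of
\eqref{eq:first} are known for finite horizons with $n$ samples per stage. They
use pessimistic searches over version spaces, and assume distributional
completeness \citep{wang23} or completeness for every policy's Bellman operator
\citep{wang24central}. The latter paper also treats FQI with additional online
data. These results need only single-policy coverage, which does not suffice
when $\cF$ is complete for $\cT$ alone \citep{liu26}. Relative to this line of
work, our main advances are \eqref{eq:second}, Corollary~\ref{cor:logged} and
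Theorem~\ref{thm:lower}.

\paragraph{Second-order bounds}
Earlier variance-dependent bounds for batch RL use tabular or linear structure
\citep{ren21,yin22}, return distributions \citep{wang24more}, or transition
models \citep{wang25}. The closest predecessor of our loss is the min--max
betting loss of \citet{lijun25}. For regression, they bound the mean absolute
error by the average variance without a variance model, which is the one-step
analogue of \eqref{eq:second} with $\kappa=1$. We add targets that depend on the
candidate, and tolerances that handle distribution shift and small costs.
Testing with the sign of the difference of two candidates goes back to
\citet{yatracos85}. \citet{ayoub25} argue for mean absolute error as the
objective in RL, and \citet{jia24var} study limits of variance adaptation in
contextual bandits.

\paragraph{Horizon dependence and lower bounds}
Error propagation that is linear in $H$ was obtained with nonstationary
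policies by \citet{scherrer12}. \citet{xie20} obtained it for the minimax
residual method of \citet{antos08}, with a smaller concentrability coefficient
than ours, and we use their telescoping argument. Test functions for Bellman
residuals appear in \citet{xie20} and \citet{zanette22}. Planted subsets and
data on unreachable states were used by \citet{foster22} to show hardness
\emph{without} completeness; see also \citet{jia24agg}. We borrow these two
devices, and our constructions have to preserve completeness as well.

\section{Conclusions}

Bellman completeness supports variance-dependent bounds, and on logged data it
supports the tabular dependence on the horizon. On general data a factor $H$
is unavoidable, and replaying \fqilog{} attains it.

Several cases remain open. We do not know whether a regression oracle suffices
for \eqref{eq:second}. Our lower bounds concern exactly complete parametric
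classes and their finite covers, so they do not exclude better rates for classes
that are both finite and exactly complete. They also do not cover
$v<Cd/n$, or logged data that must start from $\eta_1$ itself.

\appendix

\section{Preliminary results}

\subsection{Some basic facts}

\begin{lemma}\label{lem:grid}
If $0\le x\le2$ and $y\ge1/n$, then
$\min_{t\in\Lambda}(tx+y/t)\le3\sqrt{xy}+y$.
\end{lemma}
\begin{proof}
If $x\le y$, take $t=1$. Otherwise $t_0=\sqrt{y/x}$ satisfies $t_0<1$ and
$2t_0\ge1/n\ge\min\Lambda$. So $\Lambda$ has a point in $[t_0,2t_0]$, where the
value is at most $3\sqrt{xy}$.
\end{proof}

The next lemma is a form of the law of total variance \citep[cf.][]{azar13}. The
logging policy need not be optimal.

\begin{lemma}\label{lem:ltv}
If $\mu$ is logged, then $\norm{\sigma^2}_{1,\mu}\le2/H$.
\end{lemma}
\begin{proof}
We have $\sigma^2=\gamma^2P(v^\star)^2-(q^\star-c)^2$. By \eqref{eq:flow} and
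$0\le v^\star(s)\le q^\star(s,a)$,
\[
 \gamma^2\ip{\mu P}{(v^\star)^2}\le\ip{\mu_\cS}{(v^\star)^2}\le\ip{\mu}{(q^\star)^2}.
\]
Hence $\ip{\mu}{\sigma^2}\le\ip{\mu}{2cq^\star-c^2}\le2\ip{\mu}{c}$. Finally,
$H\ip{\mu}{c}$ is the expected total cost of the logging policy, which is at
most one by \eqref{eq:norm}.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\cG\subseteq[0,1]^{\cS\times\cA}$ be nonempty and closed, and let
$\cG_0\subseteq\cG$ be a finite $\frac1{3n}$-net in the maximum norm. Let $\cF$
consist of the members of $\cG_0$ clipped to $[\frac1{3n},1-\frac1{3n}]$. Then
$\cF$ satisfies Assumption~\ref{a:comp} in every MDP with $\cT\cG\subseteq\cG$.
If $\cG$ is the image of a subset of $[0,1]^D$ under a map that is $1$-Lipschitz
for the maximum norms, one can take $|\cF|\le(3n)^D$.
\end{lemma}
\begin{proof}
Every member of $\cG$ is within $\frac2{3n}$ of $\cF$. This includes
$q^\star=\lim_j\cT^jg$, where $g\in\cG$. If $f$ is the clipped version of
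$g\in\cG_0$, then $\cT f$ is within $\frac1{3n}$ of $\cT g\in\cG$. For the last
claim, cut the cube into cells of side $\frac1{3n}$ and pick one parameter from
each cell that contains one.
\end{proof}

\subsection{Concentration}

We use one consequence of Markov's inequality. If $Z_1,\dots,Z_n$ are i.i.d.\
and $\E e^{Z_1}\le1+z$, then with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:chernoff}
 \frac1n\sum_{i=1}^nZ_i\le z+\en .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $W_1,\dots,W_n$ be i.i.d.\ with $|W_1|\le3$, and let $0<t\le1$. With
probability at least $1-2e^{-N}$,
\[
 \E W_1\le\frac1n\sum_{i=1}^n\Big(W_i+\frac t8W_i^2\Big)+\frac{8\en}t
 \le\E\Big[W_1+\frac t2W_1^2\Big]+\frac{16\en}t .
\]
\end{lemma}
\begin{proof}
For $|x|\le3/8$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+4x^2$. The first
follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ \citep{cb07}, and the second
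from $e^y\le1+y+y^2$ for $y\le1$. Put $x_i=tW_i/8$, apply \eqref{eq:chernoff} to
$Z_i=-x_i-x_i^2$ and to $Z_i=x_i+x_i^2$, and multiply by $8/t$.
\end{proof}

The next lemma is the log-loss bound of \citet{foster21}. We include the proof
to allow for the tolerance in Assumption~\ref{a:comp}.

\begin{lemma}\label{lem:log}
Under the assumptions of Theorem~\ref{thm:fqi}, with probability at least
$1-\delta$, the iterates of \fqilog{} satisfy
$\norm{(\sqrt{f_j}-\sqrt{\cT f_{j-1}})^2}_{1,\mu}\le8\en$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Fix $f',f\in\cF$. Let $Y_i=C_i+\gamma(f')^\wedge(S_i')\in[0,1]$, whose
conditional mean is $p=\cT f'$. Choose $g\in\cF$ closest to $p$ in the maximum
norm. We suppress the sample index and the argument $X$. The inequality
$x^Yy^{1-Y}\le Yx+(1-Y)y$ gives
\begin{align*}
 \E\big[e^{(\ell(p,Y)-\ell(f,Y))/2}\,\big|\,X\big]
 &\le\sqrt{pf}+\sqrt{(1-p)(1-f)}\le1-\tfrac12(\sqrt f-\sqrt p)^2,\\
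 \E\big[e^{\ell(g,Y)-\ell(p,Y)}\,\big|\,X\big]
 &\le\frac{p^2}g+\frac{(1-p)^2}{1-g}=1+\frac{(p-g)^2}{g(1-g)}\le1+\frac9{2n}.
\end{align*}
If $p\in\{0,1\}$, then $Y=p$ and terms of weight zero are omitted. The second
line treats the second case of Assumption~\ref{a:range}; in the first case
$g=p$ and its left side is one.

Let $\hat\ell(f)=\frac1n\sum_i\ell(f(X_i),Y_i)$. By \eqref{eq:chernoff} and a
union bound over at most $2|\cF|^2$ events, with probability at least $1-\delta$
we have, for all $f',f$,
\[
 \norm{(\sqrt f-\sqrt p)^2}_{1,\mu}\le\hat\ell(f)-\hat\ell(p)+2\en,\qquad
 \hat\ell(g)-\hat\ell(p)\le\frac9{2n}+\en .
\]
Take $f'=f_{j-1}$ and $f=f_j$, and use $\hat\ell(f_j)\le\hat\ell(g)$ and
$\en\ge1/n$.
\end{proof}

\section{Proofs of the upper bounds}

The upper bounds rest on two propositions. We state them, deduce the results,
and then prove each in its own subsection. Fix $f^\circ\in\cF$ with
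$\norm{f^\circ-q^\star}_\infty\le1/n$.

\begin{proposition}\label{prop:cert}
Under Assumptions~\ref{a:data} and~\ref{a:comp}, with probability at least
$1-\delta$, the following hold for all $f\in\cF$ and $t\in\Lambda$:
\begin{align}
 \norm{(|\cT f-f|-tV)_+}_{1,\mu}&\le L_{t,V}(f)+\frac2n
 &&\text{for all }V\in\Lambda\cup\{f\},\label{eq:sound}\\
 L_{t,V}(f^\circ)&\le\frac t2\norm{(\sigma^2-V)_+}_{1,\mu}+\frac{24\en}t
 &&\text{for all }V\in\Lambda\cup\{f^\circ\}.\label{eq:small}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:prop}
Let $g_1,\dots,g_{k+1}:\cS\times\cA\to[0,1]$, and let $\pi$ be greedy for $g_h$
at each step $h\le k+1$. Put $e_h=\cT g_{h+1}-g_h$ and let $\beta\ge0$.
\begin{enumerate}
\item[\textup{(a)}] If $\norm{e_h}_{1,\nu}\le\beta$ for all $h\le k$ and all
admissible $\nu$, then $\gap(\pi)\le2H\beta+2\gamma^k$.
\item[\textup{(b)}] If $\norm{e_h}_{1,\nu}\le\sqrt{\beta\norm{g_h}_{1,\nu}}+\beta$
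for all $h\le k$ and all admissible $\nu$, then
\[
 \gap(\pi)\le16H\sqrt{\beta\bar v^\star}+40H^2\beta+8\gamma^k .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:cert}. By \eqref{eq:sigma},
$\sigma^2\le f^\circ+1/n$, so \eqref{eq:small} with $V=f^\circ$ shows that
$f^\circ\in\widehat\cF$. Let $e=\cT\hat f-\hat f$. For admissible $\nu$,
$t\in\Lambda$ and $V\in\Lambda\cup\{\hat f\}$, the inequality
$|e|\le tV+(|e|-tV)_+$ and \eqref{eq:sound} give
\begin{equation}\label{eq:shift}
 \norm{e}_{1,\nu}\le t\norm{V}_{1,\nu}+CL_{t,V}(\hat f)+\frac{2C}n .
\end{equation}

First take $V=\hat f$. Since $\hat f\in\widehat\cF$, the right side is at most
$t\norm{\hat f}_{1,\nu}+27C\en/t$. By Lemma~\ref{lem:grid}, the condition of
Proposition~\ref{prop:prop}(b) holds for $g_h\equiv\hat f$ with $\beta=243C\en$.
Letting $k\to\infty$ proves \eqref{eq:first}.

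Next take the pair $(t,b)$ that attains $B(\hat f)$. Then \eqref{eq:shift} and
$B(\hat f)\le B(f^\circ)$ give
\[
 \norm{e}_{1,\nu}\le\max\{1,C/\kappa\}\,\big(B(f^\circ)+2\kappa\en\big).
\]
Let $b_0\in[0,1]$ attain the minimum in \eqref{eq:cvar}, and choose
$b\in\Lambda$ with $b_0\le b\le2b_0+1/n$. By \eqref{eq:small}, for every
$t\in\Lambda$,
\[
 B(f^\circ)\le2tb_0+\frac1n+\frac{\kappa t}2\norm{(\sigma^2-b_0)_+}_{1,\mu}
 +\frac{24\kappa\en}t\le2t\sigma_\kappa^2+\frac{25\kappa\en}t .
\]
Lemma~\ref{lem:grid} yields
$B(f^\circ)\le3\sqrt{50\kappa\sigma_\kappa^2\en}+25\kappa\en$. Now
Proposition~\ref{prop:prop}(a), with $g_h\equiv\hat f$ and $k\to\infty$, proves
\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logged}]
By \eqref{eq:second}, \eqref{eq:cvar} and Lemma~\ref{lem:ltv}, the gap is
$\lesssim C(\sqrt{H\en}+H\en)$. By \eqref{eq:first}, it is also
$\lesssim\sqrt{H^2C\en}+H^2C\en$. The gap is at most $1\le C$, and
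$\min\{1,\sqrt x+x\}\le2\sqrt x$, so the second term can be dropped from each
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fqi}]
For $x,y\ge0$ we have
$|y-x|\le2\sqrt x\,|\sqrt y-\sqrt x|+(\sqrt y-\sqrt x)^2$. On the event of
Lemma~\ref{lem:log}, Cauchy--Schwarz and $\nu\le C\mu$ therefore give
\[
 \norm{\cT f_{j-1}-f_j}_{1,\nu}\le2\sqrt{8C\en\norm{f_j}_{1,\nu}}+8C\en
\]
for every admissible $\nu$. Apply Proposition~\ref{prop:prop}(b) with
$g_h=f_{k+1-h}$ and $\beta=32C\en$.
\end{proof}

\subsection{Certifying the residual: Proof of Proposition~\ref{prop:cert}}

Since $|\xi_i(f)|\le2$, the variables in \eqref{eq:W} satisfy $|W_i|\le3$. There
are at most $2|\cF|^2|\Lambda|^2$ tuples $(f,g,t,V)$ with
$V\in\Lambda\cup\{f\}$. By the choice of $N$, the conclusion of
Lemma~\ref{lem:conc} holds for all of them with probability at least
$1-\delta$. We work on this event, and write $I=\I\{|g-f|>tV\}$.

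For \eqref{eq:sound}, choose $g\in\cF$ with $\norm{g-\cT f}_\infty\le1/n$. Then
$L_{t,V}(f)\ge\E W_1$, and, evaluating all functions at $X_1$,
\begin{align*}
 \E[W_1\mid X_1]&=I\cdot\big(\sgn(g-f)(\cT f-f)-tV\big)\\
 &\ge(|g-f|-tV)_+-\frac1n\ \ge\ (|\cT f-f|-tV)_+-\frac2n .
\end{align*}

For \eqref{eq:small}, let $f=f^\circ$ and let $g\in\cF$ be arbitrary. Define
$W^\star$ like $W_1$, with the same indicator and sign, but with $\xi_1(q^\star)$
in place of $\xi_1(f^\circ)$. Then $|W_1-W^\star|\le2/n$. The function
$\psi(w)=w+\frac t2w^2$ is $4$-Lipschitz on $[-3,3]$, so
$\E\psi(W_1)\le\E\psi(W^\star)+8/n$. Given $X_1$, the variable $\xi_1(q^\star)$
has mean zero and variance $\sigma^2$. Using $t^2V^2\le V$, we get
\[
 \E[\psi(W^\star)\mid X_1]=I\cdot\Big(-tV+\frac t2(\sigma^2+t^2V^2)\Big)
 \le\frac t2(\sigma^2-V)_+ .
\]
The claim follows from the upper bound of Lemma~\ref{lem:conc} and
$8/n\le8\en/t$. \qed

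\subsection{Error propagation: Proof of Proposition~\ref{prop:prop}}

For a policy $\pi'\in\{\pi,\pi^\star\}$, let $\nu_h$ be the law of $(S_h,A_h)$
from $\eta_1$, and put
\[
 x_h=\gamma^{h-1}\ip{\nu_h}{g_h},\qquad c_h=\gamma^{h-1}\ip{\nu_h}{c},\qquad
 d_h=\gamma^{h-1}\norm{e_h}_{1,\nu_h},\qquad E=\sum_{h=1}^kd_h .
\]
Superscripts indicate the policy when needed. Since
$g_{h+1}^\wedge(s)\le g_{h+1}(s,a)$, we have
$\gamma^{h-1}\ip{\nu_h}{\cT g_{h+1}}\le c_h+x_{h+1}$, with equality if
$\pi'=\pi$. Thus $x_h\le c_h+x_{h+1}+d_h$ for both policies. As
$x_{k+1}\le\gamma^k$ and costs are nonnegative,
\begin{equation}\label{eq:xh}
 x_h\le\bar v^{\pi'}+\gamma^k+E\qquad\text{for all }h\le k .
\end{equation}
For $\pi'=\pi$ we also have $x_h\ge c_h+x_{h+1}-d_h$. By \eqref{eq:norm}, the
cost incurred after step $k$ is at most $\gamma^k$, so
$\bar v^\pi\le x_1^\pi+E^\pi+\gamma^k$. Greediness gives
$x_1^\pi\le x_1^{\pi^\star}$. Applying \eqref{eq:xh} to $\pi^\star$, we obtain
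\begin{equation}\label{eq:tele}
 \gap(\pi)\le E^\pi+E^{\pi^\star}+2\gamma^k .
\end{equation}
This proves (a).

In case (b), $d_h\le\gamma^{(h-1)/2}\sqrt{\beta x_h}+\gamma^{h-1}\beta$. Sum over
$h$, using \eqref{eq:xh} and $\sum_h\gamma^{(h-1)/2}\le2H$:
\[
 E\le2H\sqrt{\beta(\bar v^{\pi'}+\gamma^k+E)}+H\beta
 \le2H\sqrt{\beta\bar v^{\pi'}}+\frac{\gamma^k+E}2+3H^2\beta .
\]
Hence $E^{\pi'}\le4H\sqrt{\beta\bar v^{\pi'}}+\gamma^k+6H^2\beta$. Substituting
into \eqref{eq:tele} gives
\[
 \gap(\pi)\le8H\sqrt{\beta\bar v^\star}+4H\sqrt{\beta\gap(\pi)}+12H^2\beta+4\gamma^k .
\]
Finally, use $4H\sqrt{\beta\gap(\pi)}\le\frac12\gap(\pi)+8H^2\beta$ and
rearrange. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Both parts use the same frame, filled with different gadgets. For nonnegative
vectors we write $\mathsf h^2(\omega,\omega')=\sum(\sqrt\omega-\sqrt{\omega'})^2$
and $\chi^2(\omega'\|\omega)=\sum(\omega'-\omega)^2/\omega$, so that
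$\mathsf h^2\le\chi^2$.

\subsection{A reduction to testing}

The actions are $0$ and $1$. Costs have the form $c(s,a)=(1-\gamma)u(s)$ with a
known $u:\cS\to[0,1]$. This ensures \eqref{eq:norm} and the bound on targets in
Assumption~\ref{a:range}. The states consist of entrances $o_1,\dots,o_d$, an
absorbing state $\dagger$, and $2d$ copies of a gadget, indexed by
$(i,b)\in[d]\times\{0,1\}$. Some gadget states, including its entry states,
carry a label $y\in[K]$, where $K=64n^2$.

A problem is indexed by $\theta\in\{0,1\}^d$ and a set $U\subset[K]$ of size
$K/4$. States with a label outside $U$ are the decoys. Copy $(i,b)$ runs in
\emph{mode} $m=\I\{b\ne\theta_i\}$. The distribution $\eta_1$ is uniform on the
entrances, and $u(o_i)=v_0$. At $o_i$, action $b$ stays put with probability
$\gamma$. Otherwise it moves to an entry state of copy $(i,b)$, with a label
uniform on $U$. A gadget can be left only for $\dagger$. Each gadget will have
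three properties.
\begin{enumerate}
\item[(G1)] Start from an entry state with label in $U$. In mode $0$, every
visited state has $u=v_0$. In mode $1$, every policy has value $v_0+\Gamma$,
where $\Gamma>0$.
\item[(G2)] Neither $\mu$ nor $u$ depends on labels. Transitions depend on a
label only through its membership in $U$, and draw any new label uniformly from
$U$ or from $[K]\setminus U$.
\item[(G3)] The law $\omega_\theta$ of one data tuple with its labels erased does
not depend on $U$. If $\theta,\theta'$ differ in one coordinate, then
$\mathsf h^2(\omega_\theta,\omega_{\theta'})\le1/(4n)$.
\end{enumerate}
By (G1), always playing $\theta_i$ at $o_i$ is optimal, and its total cost is
exactly $v_0$.

\begin{lemma}\label{lem:assouad}
Under \textup{(G1)--(G3)}, every learner has $\E\gap(\hat\pi)\ge\Gamma/24$ for
some $(\theta,U)$.
\end{lemma}
\begin{proof}
Starting from $o_i$, the process leaves at step $h$ with probability
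$\gamma^{h-1}(1-\gamma)$, whatever the actions. A wrong action at that step adds
$\gamma^h\Gamma$ to the expected cost. Define
\[
 \hat\theta_i=(1-\gamma^2)\sum_{h\ge1}\gamma^{2h-2}\,
 \PP_{\hat\pi}(A_h=1\mid S_h=o_i)\in[0,1].
\]
This is a function of $\hat\pi$ alone, and
\begin{equation}\label{eq:hamming}
 \gap(\hat\pi)=\frac{\gamma\Gamma}{(1+\gamma)d}\sum_{i=1}^d|\hat\theta_i-\theta_i|
 \ge\frac\Gamma{3d}\sum_{i=1}^d|\hat\theta_i-\theta_i| .
\end{equation}

Let $\PP_\theta$ be the law of $D_n$ when $U$ is drawn uniformly. The data
contain at most $2n$ labels. By (G2), two of them coincide with probability at
most $\binom{2n}2\frac4K\le\frac18$. Also by (G2), $\PP_\theta$ is invariant
under permutations of $[K]$. So, given the erased data and the absence of
coincidences, the labels form a uniformly random tuple of distinct elements.
It follows that $\PP_\theta$ is within $\frac18$, in total variation, of the law
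obtained by drawing from $\omega_\theta^{\otimes n}$ and attaching uniformly
random distinct labels. For neighbours $\theta,\theta'$, the standard Hellinger
inequalities \citep[Section~2.4]{tsybakov09} give
\[
 \mathrm{TV}(\PP_\theta,\PP_{\theta'})
 \le\tfrac14+\mathrm{TV}(\omega_\theta^{\otimes n},\omega_{\theta'}^{\otimes n})
 \le\tfrac14+\sqrt{n\,\mathsf h^2(\omega_\theta,\omega_{\theta'})}\le\tfrac34 .
\]
We finish as in Assouad's lemma. If the neighbours have $\theta_i=0$ and
$\theta_i'=1$, then
$\E_\theta\hat\theta_i+\E_{\theta'}(1-\hat\theta_i)\ge\frac14$. For uniform
$\theta$ this gives $\E|\hat\theta_i-\theta_i|\ge\frac18$ for each $i$, and
\eqref{eq:hamming} completes the proof.
\end{proof}

In both constructions, $p=1/(Cd)$ and $\mu(o_i,a)=p$. The mass not otherwise
assigned is split equally between the two actions at $\dagger$, and it will be
at least $\frac12$. Since $C\ge70$, Assumption~\ref{a:conc} then holds at the
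entrances and at $\dagger$. Each construction has a closed convex class $\cG$
that does not depend on $(\theta,U)$ and satisfies $\cT\cG\subseteq\cG$ in every
problem. We obtain $\cF$ from $\cG$ by Lemma~\ref{lem:cover}.

\subsection{Concealing a constant drift: Proof of part (a)}

\paragraph{The gadget}
Let $v_0=v$, $u(\dagger)=1$ and $r=\frac1{10}\sqrt{vCd/n}\le v/10$. The gadget
has entry states $x_y$, $y\in[K]$, with $u(x_y)=v$, and one state $z$ with
$u(z)=0$. In mode $m$ the transitions are as follows.
\begin{itemize}
\item From $x_y$ with $y\in U$, go to $\dagger$ with probability $mr$, and
otherwise to $x_{y'}$ with $y'$ uniform on $U$.
\item From $x_y$ with $y\notin U$, go to $z$ with probability $(1-v)(1-mr)$, and
otherwise to $\dagger$.
\item From $z$, action $0$ goes to $\dagger$ with probability $mr$ and otherwise
stays. Action $1$ goes to $x_{y'}$ with $y'$ uniform on $[K]\setminus U$.
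\end{itemize}
In mode $1$, the value $q$ of $x_y$ with $y\in U$ solves
$1-q=(1-\gamma)(1-v)+\gamma(1-r)(1-q)$. So (G1) holds with
\[
 \Gamma=(1-v)\frac{\gamma Hr}{1+\gamma Hr}\ge\frac18\min\{1,Hr\}.
\]

\paragraph{Completeness}
Let $\cG$ consist of the functions with $f(\dagger,\cdot)=1$, arbitrary
$f(o_i,b)\in[0,1]$, and, separately in each copy,
\[
 f(z,0)=w,\qquad f(z,1)=w',\qquad 1-f(x_y,\cdot)=(1-v)(1-w),\qquad 0\le w\le w'\le1 .
\]
There are $6d$ parameters. For $f\in\cG$ and every label $y$, in $U$ or not,
\begin{align*}
 1-\cT f(z,0)&=1-\gamma+\gamma(1-mr)(1-w),\\
 1-\cT f(z,1)&=1-\gamma+\gamma(1-v)(1-w),\\
 1-\cT f(x_y,\cdot)&=(1-v)\big[1-\gamma+\gamma(1-mr)(1-w)\big].
\end{align*}
Since $mr\le v$, $\cT f(\dagger,\cdot)=1$ and $0\le\cT f\le1$, we have
$\cT f\in\cG$.

\paragraph{The data}
In each copy let $\mu(x_y,a)=4p/K$, $\mu(z,0)=0$ and $\mu(z,1)=6p$. The mass
outside $\dagger$ is $30/C\le\frac12$, and (G2) holds. From $\eta_1$, neither $z$
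nor a decoy can be reached, and each other $x_y$ has probability at most
$4/(dK)$ at any step. Thus Assumption~\ref{a:conc} holds.

With labels erased, the state following $x$ in mode $0$ has law
$\zeta=(\frac14,\frac34(1-v),\frac34v)$ on $(x,z,\dagger)$. In mode $1$ its law is
$(1-r)\zeta+r\delta_\dagger$, whose $\chi^2$-divergence from $\zeta$ is at most
$4r^2/(3v)$. No other sampled transition depends on the mode. Changing $\theta_i$
affects two copies, whose $x$-states have total mass $16p$. Therefore
\[
 \mathsf h^2(\omega_\theta,\omega_{\theta'})\le16p\cdot\frac{4r^2}{3v}
 =\frac{64}{300n}\le\frac1{4n}.
\]
This is (G3), and Lemma~\ref{lem:assouad} gives the bound in (a).

\paragraph{The data are logged when $v\le C/(32H)$}
We check \eqref{eq:flow}. Within a copy, both sides are constant over labels in
$U$ and over labels outside $U$, so it suffices to compare total masses.
\begin{center}
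\begin{tabular}{lll}
\toprule
Set of states & Mass under $\mu_\cS$ & Upper bound on mass under $\mu P$\\
\midrule
$o_i$ & $2p$ & $2p$\\
$\{x_y:y\in U\}$ in one copy & $2p$ & $2p+(1-\gamma)p$\\
$\{x_y:y\notin U\}$ in one copy & $6p$ & $6p$\\
$z$ in one copy & $6p$ & $6p$\\
$\dagger$ & $\mu_\cS(\dagger)\ge\frac12$ & $\mu_\cS(\dagger)+16v/C$\\
\bottomrule
\end{tabular}
\end{center}
The last row uses that the $x$-states have total mass $16/C$, and that a
fraction at most $r+\frac34v\le v$ of it moves to $\dagger$. The second row
satisfies \eqref{eq:flow} because $\gamma(3-\gamma)\le2$. The last does because
$16v/C\le(1-\gamma)/2$. The others are immediate. \qed

\subsection{Concealing a growing drift: Proof of part (b)}

Let
\[
 R=\lfloor\log_2H\rfloor\ge1,\qquad
 \alpha=\min\Big\{\frac1{2H^2},\frac{Cd}{1000Rn}\Big\}\le v .
\]

\paragraph{A slowly changing chain}
Define a Markov kernel $Q$ on $Z=\{z_0,\dots,z_R,z_\infty\}$. The states $z_0$
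and $z_\infty$ are absorbing. For $1\le l\le R$, the state $z_l$ moves to
$z_{l-1}$ with probability $2^{-l-1}$ and otherwise stays. Let
$\rho_0(z_l)=4^l\alpha$ for $0\le l\le R$. These masses sum to at most
$\frac43H^2\alpha\le\frac23$, and we put the rest on $z_\infty$. Set
$\rho_j=\rho_0Q^j$.

In the first step, $z_l$ sends mass $2^{l-1}\alpha$ to $z_{l-1}$. Hence
$|\rho_1-\rho_0|$ equals $\alpha$ at $z_0$, $2^{l-1}\alpha$ at $z_l$ for
$1\le l\le R$, and $0$ at $z_\infty$. This proves the case $j=0$ of
\begin{equation}\label{eq:slow}
 \tfrac12\rho_j\le\rho_{j+1}\le2\rho_j,\qquad
 \chi^2(\rho_{j+1}\|\rho_j)\le(1+R/4)\alpha .
\end{equation}
The general case follows by applying $Q^j$, which preserves the order and does
not increase $\chi^2$. The sequence $\rho_j(z_0)$ is nondecreasing and starts at
$\alpha$. The mean time from $z_R$ to $z_0$ is $\sum_{l=1}^R2^{l+1}\le4H$. By
Markov's inequality,
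\begin{equation}\label{eq:growth}
 \rho_j(z_0)-\alpha\ge\tfrac12\,4^R\alpha\ge H^2\alpha/8\qquad\text{for }j\ge8H .
\end{equation}
For $m\in\{0,1\}$ put $\lambda_{j,m}=\rho_{j+m}-\frac14(\rho_j+\rho_{j+1})$. Each
has total mass $\frac12$. By \eqref{eq:slow}, $\lambda_{j,0}\ge\rho_j/4$ and
$\lambda_{j,1}\ge0$.

\paragraph{The gadget}
Let $v_0=u(\dagger)=\alpha$. The gadget consists of $Z$ and states $x_{j,y}$ for
$0\le j\le J$ and $y\in[K]$, where $J\ge1$ is fixed below. The entry states are
the $x_{0,y}$. Set $u(z)=\I\{z=z_0\}$ and $u(x_{j,y})=\rho_j(z_0)$. Actions have
no effect. Every gadget state moves to $\dagger$ with probability $1-\gamma$.
Otherwise, in mode $m$, it moves as follows, with $y'$ uniform on $U$.
\begin{itemize}
\item A state in $Z$ moves according to $Q^m$, where $Q^0$ is the identity.
\item If $j<J$ and $y\in U$, then $x_{j,y}$ moves to $x_{j+m,y'}$.
\item If $j<J$ and $y\notin U$, then $x_{j,y}$ moves to $x_{j+1-m,y'}$ with
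probability $\frac13$, and to $z\in Z$ with probability
$\frac43\lambda_{j,m}(z)$.
\item The state $x_{J,y}$ moves to a draw from $\rho_{J+m}$.
\end{itemize}
Start from $x_{0,y}$ with $y\in U$. In mode $0$, only entry states and $\dagger$
are visited. In mode $1$, after $j$ steps the process is still in the gadget
with probability $\gamma^j$, and then $u$ has conditional mean $\rho_j(z_0)$.
Using \eqref{eq:growth}, $2\lceil8H\rceil\le17H$ and $\gamma^H\ge\frac14$, we see
that (G1) holds with
\[
 \Gamma=(1-\gamma)\sum_{j\ge0}\gamma^{2j}\big(\rho_j(z_0)-\alpha\big)
 \ge\frac{\gamma^{2\lceil8H\rceil}}{1+\gamma}\cdot\frac{H^2\alpha}8
 \ge4^{-19}H^2\alpha .
\]

\paragraph{Completeness}
Let $\cG$ consist of the functions that depend on the action only at entrances,
take arbitrary values in $[0,1]$ at the entrances, at $\dagger$ and on each copy
of $Z$, and satisfy $f(x_{j,y})=\ip{\rho_j}{f|_Z}$ in each copy. There are
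$1+2d(R+3)\le9dR$ parameters. We have
\[
 \tfrac13\rho_{j+1-m}+\tfrac43\lambda_{j,m}=\rho_{j+m}.
\]
So, from every $x_{j,y}$ and given that $\dagger$ is avoided, the mean of $f$ at
the next state is $\ip{\rho_jQ^m}{f|_Z}$. Also $u(x_{j,y})=\ip{\rho_j}{u|_Z}$.
Together these give $\cT f(x_{j,y})=\ip{\rho_j}{(\cT f)|_Z}$, so $\cT f\in\cG$.

\paragraph{The data}
In each copy, for $1\le j\le J$ and $z\in Z$, let
\[
 \mu(x_{0,y},a)=\frac{4p}K,\qquad
 \mu(x_{j,y},a)=\frac{4p(1-\gamma)\gamma^j}K,\qquad \mu(z,a)=p\gamma^J .
\]
Choose $J$ so large that the states $x_{J,y}$ and $z\in Z$ of all copies together
have mass at most $\min\{\frac1{25n},\frac1C\}$. The $x$-states of one copy have
mass at most $16p$. The mass outside $\dagger$ is thus at most
$35/C\le\frac12$, and (G2) holds.

From $\eta_1$, only labels in $U$ occur, and they are uniform on $U$. Level $0$
of a given copy has probability at most $1/d$ at any step. To be at level
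$j\ge1$ at step $h$, the process must have entered a copy in mode $1$ exactly at
step $h-j$, and then avoided $\dagger$ for $j$ steps. This has probability at
most $(1-\gamma)\gamma^j/d$. Reaching $Z$ has probability at most $\gamma^J/d$.
Hence Assumption~\ref{a:conc} holds.

With labels erased, a transition from level $j<J$ goes to $\dagger$ with
probability $1-\gamma$, and to each of the levels $j$ and $j+1$ with probability
$\gamma/4$, \emph{in both modes}. It goes to $z\in Z$ with probability
$\gamma\lambda_{j,m}(z)$. Since $\lambda_{j,1}-\lambda_{j,0}=\rho_{j+1}-\rho_j$
and $\lambda_{j,0}\ge\rho_j/4$, \eqref{eq:slow} gives
\[
 \mathsf h^2(\lambda_{j,0},\lambda_{j,1})\le4\chi^2(\rho_{j+1}\|\rho_j)\le5R\alpha .
\]
At level $J$ and on $Z$ we use $\mathsf h^2\le2$. Changing $\theta_i$ affects two
copies, so
\[
 \mathsf h^2(\omega_\theta,\omega_{\theta'})\le32p\cdot5R\alpha+\frac2{25n}
 \le\frac{0.16+0.08}n\le\frac1{4n}.
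\]
This is (G3). Lemma~\ref{lem:assouad} now gives
$\E\gap(\hat\pi)\ge4^{-19}H^2\alpha/24$, which is the bound in (b). \qed

\end{document}
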